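\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Ea}{\mathcal E^\alpha}

\title{A Short Convergence Proof for\\
Accelerated Variable and Operator Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Luo, and Wei proved that the accelerated over-relaxation (AOR)
discretizations of the variable and operator splitting flow converge at an
accelerated linear rate. We give a short proof of their theorem with the same
hypotheses, step sizes, and constants. One equation of the scheme singles out a
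point, and the energy estimate is the comparison of a tangent plane with a
quadratic upper bound at that point. One calculation covers the forward and
backward schemes. It needs no flow, Bregman expansion, co-coercivity, or Young's
inequality. It also shows that a prefactor of the order of the square root of
the condition number can be replaced by $5$. The same comparison handles the
predictor--corrector and skew-symmetric splitting schemes, and enlarges the
admissible step size of the proximal scheme for monotone inclusions.
\end{abstract}

\noindent\textbf{Key words.} First-order methods, acceleration, operator
splitting, Lyapunov function, monotone inclusions

\smallskip
\noindent\textbf{MSC codes.} 65K10, 90C25, 47H05

\section{Introduction}

Strongly convex minimization, composite minimization, and bilinearly coupled
saddle-point problems share one optimality system,
\begin{equation}\label{eq:problem}
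0\in\nabla F(x^\star)+N(x^\star),
\end{equation}
posed in a real Hilbert space $V$. Here $F:V\to\mathbb R$ is convex and
$L_F$-smooth, meaning that $\nabla F$ is $L_F$-Lipschitz. The possibly
set-valued operator $N$ is $\mu$-strongly monotone:
$$
\ip{n-\hat n,y-\hat y}\ge\mu\|y-\hat y\|^2,
\qquad n\in N(y),\quad \hat n\in N(\hat y).
$$
Chen, Luo, and Wei~\cite{CLW} obtain accelerated methods for
\eqref{eq:problem} by discretizing the variable and operator splitting (VOS)
flow $x'=y-x$, $\mu y'\in-\nabla F(x)-N(y)$. They measure the error by
\begin{equation}\label{eq:E}
E(x,y)=D_F(x,x^\star)+\frac\mu2\|y-x^\star\|^2,
\end{equation}
where $D_F(x,x^\star)=F(x)-F(x^\star)-\ip{\nabla F(x^\star),x-x^\star}$.

Their central convergence result is \cite[Theorem~6.2]{CLW}. It gives the rate
$(1+\alpha)^{-k}$ for the forward and backward accelerated over-relaxation (AOR)
schemes, for every step size $0<\alpha\le\sqrt{\mu/L_F}$. The purpose of this
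paper is a simpler proof of that result, which is
Theorem~\ref{thm:AOR} below. As in \cite{CLW}, we assume that a solution
$x^\star$ exists and that the implicit updates are solvable.

\subsection{Main idea}

Place the solution at the origin and subtract the tangent plane of $F$ there.
The analysis in \cite{CLW} uses the modified energy
$$
\Ea(x,y)=F(x)-t\ip{\nabla F(x),y}+\frac\mu2\|y\|^2,\qquad t=\pm\alpha,
$$
and treats the middle term as a perturbation to be bounded. We keep the three
terms together. Since $L_Ft^2\le\mu$, their sum is a quadratic upper bound for
$F$, expanded about $x$ and evaluated at $x-ty$.

The scheme has a matching structure. In both AOR methods, the $x$-equation says
that one point can be reached from the old and from the new iterate:
$$
x_k+t(y_{k+1}-y_k)=v=x_{k+1}+\alpha(x_{k+1}-y_{k+1}).
$$
We bound $F(v)$ from above by the quadratic at $x_k$, and from below by the
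tangent plane at $x_{k+1}$. Once the $y$-equation is substituted, this
inequality is the energy estimate. There is no remainder to absorb.

\subsection{Results and scope}

The proof of the main theorem consists of Section~\ref{sec:bounds} and the proof
of Theorem~\ref{thm:AOR}. The remaining statements show what else the argument
gives.
\begin{enumerate}
\item \emph{A uniform prefactor.} The bound on $E$ in \cite[Theorem~6.2]{CLW}
has the prefactor $(1+\alpha)/\alpha\ge1+\sqrt{L_F/\mu}$. It can be replaced by
$5$ (Corollary~\ref{cor:five}).
\item \emph{Related discretizations.} We recover the estimates for the
predictor--corrector scheme, its projected version, and the explicit
skew-symmetric scheme \cite[Theorems~6.5, 6.8, and~7.3]{CLW}.
\item \emph{Monotone inclusions.} We prove \cite[Theorem~7.5]{CLW} under a weaker
step-size condition, and derive its sublinear rate by a telescoping sum
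(Section~\ref{sec:APGSS}).
\end{enumerate}
No result of \cite{CLW} is used. We do not revisit its continuous-time theory,
its extra-gradient-step scheme, or its homotopy schedule.

\subsection{Relation to existing approaches}

\emph{Strong Lyapunov analysis.} The schemes and energies below are those of
\cite{CLW}, which builds on \cite{CW,WC}. Its proof of the AOR theorem starts
from a strong Lyapunov inequality for the flow \cite[Theorem~5.1]{CLW}. It
expands $E$ along a corrected implicit Euler step and applies a discrete product
rule to the correction. The resulting cross terms are bounded by
\cite[Lemma~6.1]{CLW}, which rests on the Cauchy--Schwarz and Young inequalities
and on co-coercivity \cite[Lemma~2.4]{CLW}. Our proof needs none of these steps.
The mirror version in \cite{CLWXY} takes a generalized Cauchy--Schwarz
inequality as a hypothesis.

\emph{Primal--dual and other Lyapunov analyses.} Lan and Zhou~\cite{LZ} explain
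acceleration as a Bregman form of the Chambolle--Pock method~\cite{CP}. The
quadratic prototype of $\Ea$ is the metric of He and Yuan~\cite{HY}. Sadiev,
Condat, and Richt\'arik~\cite[Theorem~1]{SCR} treat both AOR schemes with the
same energy when $N$ is a subdifferential. They allow two independent step
sizes, and for the present parameters their factor is $(1+\alpha/2)^{-1}$.
Zhou, Ma, and Yang~\cite{ZMY} analyze the AOR heavy-ball method of \cite{WC}
with an energy free of cross terms, for smooth minimization. Neither result
contains Theorem~\ref{thm:AOR}.

\emph{Two-sided linearization.} Placing $F$ between a tangent plane and a
quadratic is the classical tool for accelerated proximal methods; see Auslender
and Teboulle~\cite{AT}, Tseng~\cite{Tseng}, and the recent account
\cite[Section~2]{CSR}. Our proof for the predictor--corrector scheme is their
argument, and we claim no novelty for it. Optimizing the two-sided bound over
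the evaluation point is also a standard way to prove co-coercivity; compare
\cite[Theorem~2.1.5]{Nesterov}. Our observation is that the AOR update supplies
its own evaluation point, at which the bound is already the desired estimate.
Section~\ref{sec:APGSS} follows the pattern of the accelerated hybrid proximal
extragradient analysis of Monteiro and Svaiter~\cite{MS}.

\medskip
Section~\ref{sec:bounds} records the two-sided bound and a normalization.
Section~\ref{sec:AGD} proves the main theorem and treats the
predictor--corrector scheme. Section~\ref{sec:ext} deals with skew-symmetric
coupling.

\section{Bounds on convex functions}\label{sec:bounds}

\subsection{Tangent planes}

Write $\ell_a(v)=F(a)+\ip{\nabla F(a),v-a}$.

\begin{lemma}\label{lem:two}
If $F$ is convex and $L_F$-smooth, then for all $a,b,v\in V$,
\begin{equation}\label{eq:two}
\ell_b(v)\le F(v)\le\ell_a(v)+\frac{L_F}2\|v-a\|^2 .
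\end{equation}
\end{lemma}

\begin{proof}
The left inequality is convexity. For the right one, use the Lipschitz bound in
$F(v)-\ell_a(v)=\int_0^1\ip{\nabla F(a+s(v-a))-\nabla F(a),v-a}\,\mathrm ds$.
\end{proof}

\subsection{Normalization}

Subtract $x^\star$ from all iterates, replace $F$ by
$D_F(x^\star+\cdot\,,x^\star)$, and replace $N$ by
$N(x^\star+\cdot)+\nabla F(x^\star)$. The schemes for \eqref{eq:problem} below
are unchanged. Indeed, in each equation the coefficients of the iterates sum to
zero, and $\nabla F$ and $N$ have the same total coefficient. The energies are
unchanged as well. In the proofs we may therefore assume
\begin{equation}\label{eq:normal}
x^\star=0,\qquad \ell_0=0\le F,\qquad
\ip{n,y}\ge\mu\|y\|^2\quad\text{for }n\in N(y).
\end{equation}
When a single step is considered, we omit the index $k$ and write $+$ for the
index $k+1$.

\section{Accelerated gradient methods}\label{sec:AGD}

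\subsection{Accelerated Over-Relaxation}

With $n_{k+1}\in N(y_{k+1})$, the backward AOR-VOS scheme is
\begin{equation}\label{eq:back}
\frac{x_{k+1}-x_k}\alpha=2y_{k+1}-y_k-x_{k+1},\qquad
\mu\frac{y_{k+1}-y_k}\alpha=-\nabla F(x_k)-n_{k+1},
\end{equation}
and the forward AOR-VOS scheme is
\begin{equation}\label{eq:forw}
\frac{x_{k+1}-x_k}\alpha=y_k-x_{k+1},\qquad
\mu\frac{y_{k+1}-y_k}\alpha=-2\nabla F(x_{k+1})+\nabla F(x_k)-n_{k+1}.
\end{equation}
Set $t=\alpha$ for \eqref{eq:back} and $t=-\alpha$ for \eqref{eq:forw}. The
modified energy is
$$
\Ea(x,y)=E(x,y)-t\ip{\nabla F(x)-\nabla F(x^\star),y-x^\star}.
$$

\begin{theorem}[Convergence of the AOR schemes {\cite[Theorem~6.2]{CLW}}]
\label{thm:AOR}
Let $F$ be convex and $L_F$-smooth and let $N$ be $\mu$-strongly monotone, where
$L_F,\mu>0$. If $0<\alpha\le\sqrt{\mu/L_F}$, then the iterates of either
\eqref{eq:back} or \eqref{eq:forw} satisfy, for every $k\ge0$,
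\begin{equation}\label{eq:rate}
\max\Big\{\Ea(x_{k+1},y_{k+1}),\ \frac\alpha{1+\alpha}E(x_{k+1},y_{k+1})\Big\}
\le\frac{\Ea(x_0,y_0)}{(1+\alpha)^{k+1}} .
\end{equation}
\end{theorem}

\begin{proof}
Assume \eqref{eq:normal}. Put $p=\nabla F(x)$, $p_+=\nabla F(x_+)$, and
$q=\frac\mu2\|\cdot\|^2$, so that $\Ea=F(x)-t\ip{p,y}+q(y)$. The step-size
condition says that $\frac{L_F}2\|tw\|^2\le q(w)$ for all $w$. Both schemes read
$$
x+t(y_+-y)=x_++\alpha(x_+-y_+)=:v,\qquad
\mu(y_+-y)+tp=(t-\alpha)p_+-\alpha n_+ .
$$
Apply \eqref{eq:two} at $v$ with $a=x$ and $b=x_+$, expand the square, and
substitute the second equation:
\begin{equation}\label{eq:chain}
\begin{aligned}
F(x_+)+\alpha\ip{p_+,x_+-y_+}\le F(v)
&\le F(x)+t\ip{p,y_+-y}+q(y_+-y)\\
&=\Ea-q(y_+)+\ip{\mu(y_+-y)+tp,\,y_+}\\
&\le\Ea-q(y_+)+(t-\alpha)\ip{p_+,y_+}-\alpha\mu\|y_+\|^2 .
\end{aligned}
\end{equation}
Cancelling $-\alpha\ip{p_+,y_+}$ from the two ends leaves
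\begin{equation}\label{eq:energy}
\Ea_++\alpha\mathcal R\le\Ea,\qquad
\mathcal R:=\ip{p_+,x_+}+\mu\|y_+\|^2 .
\end{equation}
By \eqref{eq:two} and \eqref{eq:normal},
\begin{equation}\label{eq:signs}
\begin{aligned}
\Ea_+&=\ell_{x_+}(x_+-ty_+)+q(y_+)\ge F(x_+-ty_+)\ge0,\\
\mathcal R-\Ea_+&=q(y_+)-\ell_{x_+}(-ty_+)\ge q(y_+)-F(-ty_+)\ge0,\\
\mathcal R-E_+&=\tfrac\mu2\|y_+\|^2-\ell_{x_+}(0)\ge0 .
\end{aligned}
\end{equation}
Hence \eqref{eq:energy} gives $(1+\alpha)\Ea_+\le\Ea$ and $\alpha E_+\le\Ea$.
Iterating the first inequality and then using the second proves \eqref{eq:rate}.
\end{proof}

The argument uses only $\alpha>0$ and $L_Ft^2\le\mu$. It thus applies to all
such pairs $(\alpha,t)$, including implicit Euler, which is the case $t=0$.
Two other evaluation points improve the bound on $E$ when $\alpha<1/4$.

\begin{corollary}[Uniform prefactor]\label{cor:five}
Under the hypotheses of Theorem~\ref{thm:AOR}, both schemes satisfy
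$$
E(x_k,y_k)\le5\,(1+\alpha)^{-k}\,\Ea(x_0,y_0),\qquad k\ge1 .
$$
\end{corollary}

\begin{proof}
Keep the notation above and let $c=\Ea/(1+\alpha)$, so that $\Ea_+\le c$. It
suffices to show $E_+\le5c$. For real $s$, \eqref{eq:two} gives
$0\le F(x_+-sty_+)\le F(x_+)-st\ip{p_+,y_+}+s^2q(y_+)$. The choices $s=2$ and
$s=\frac12$ yield
$$
F(x_+)\le2\Ea_++2q(y_+),\qquad q(y_+)\le2\Ea_++2F(x_+).
$$
If one of $F(x_+)$ and $q(y_+)$ is at most $c$, the other is therefore at most
$4c$. For $t=\alpha$, \eqref{eq:chain} gives
$0\le F(v)\le\Ea-(1+2\alpha)q(y_+)$, so $q(y_+)\le c$. For $t=-\alpha$, we have
$(1+\alpha)x_+=x-ty$. Convexity and $F(0)=0$ then give
$(1+\alpha)F(x_+)\le F(x-ty)\le\Ea$, so $F(x_+)\le c$.
\end{proof}

\subsection{Extrapolation by Predictor--Corrector methods}

For a scale $\epsilon>0$ and $n_{k+1}\in N(y_{k+1})$, the extrapolation by
predictor--corrector (EPC) scheme is
\begin{equation}\label{eq:EPC}
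\left\{
\begin{aligned}
(1+\alpha)\tilde x_{k+1}&=x_k+\alpha y_k,\\
\epsilon(y_{k+1}-y_k)&=-\alpha\big(\nabla F(\tilde x_{k+1})+n_{k+1}\big),\\
(1+\alpha)x_{k+1}&=x_k+\alpha y_{k+1}.
\end{aligned}
\right.
\end{equation}
Here the evaluation point is the corrector $x_{k+1}$, as in \cite{AT,Tseng}.

\begin{theorem}[Convergence of the EPC scheme]\label{thm:EPC}
Let $F$ be convex and $L_F$-smooth and let $N$ be $\mu$-strongly monotone with
$\mu\ge0$. If $\alpha>0$ and $L_F\alpha^2\le\epsilon(1+\alpha)$, then the
iterates of \eqref{eq:EPC} satisfy
\begin{equation}\label{eq:EPCest}
(1+\alpha)D_F(x_{k+1},x^\star)
+\Big(\frac\epsilon2+\alpha\mu\Big)\|y_{k+1}-x^\star\|^2
\le D_F(x_k,x^\star)+\frac\epsilon2\|y_k-x^\star\|^2 .
\end{equation}
In particular, $(1+\alpha)E(x_{k+1},y_{k+1})\le E(x_k,y_k)$ when
$\epsilon=\mu>0$.
\end{theorem}

\begin{proof}
Assume \eqref{eq:normal} and let $\ell=\ell_{\tilde x_+}$. We have
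$(1+\alpha)(x_+-\tilde x_+)=\alpha(y_+-y)$. Since $\ell$ is affine,
\eqref{eq:two} gives
\begin{align*}
(1+\alpha)F(x_+)
&\le\ell(x)+\alpha\ell(y_+)+\frac\epsilon2\|y_+-y\|^2\\
&=\ell(x)+\alpha\ell(0)
+\ip{\alpha\nabla F(\tilde x_+)+\epsilon(y_+-y),\,y_+}
+\frac\epsilon2\|y\|^2-\frac\epsilon2\|y_+\|^2 .
\end{align*}
Now $\ell(x)\le F(x)$ and $\ell(0)\le0$, while the inner product equals
$-\alpha\ip{n_+,y_+}\le-\alpha\mu\|y_+\|^2$.
\end{proof}

\begin{remark}[Projection]
Let $\mu=0$ and $\|x^\star\|\le R$, and denote the right side of
\eqref{eq:EPCest} by $E^\epsilon_k$. Suppose that each step ends by projecting
$y_{k+1}$ onto the ball $\{\|y\|\le R\}$. The projection does not increase
$\|y_{k+1}-x^\star\|$ and makes it at most $2R$. Hence
$(1+\alpha)E^\epsilon_{k+1}\le E^\epsilon_k+2\alpha\epsilon R^2$, and so
$E_k^\epsilon\le(1+\alpha)^{-k}E_0^\epsilon+2\epsilon R^2$. This is
\cite[Theorem~6.8]{CLW}.
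\end{remark}

\begin{remark}[Backward AOR as a predictor--corrector scheme]
For $\alpha\ne1$, put $X_k=(x_k-\alpha y_k)/(1-\alpha)$ in \eqref{eq:back}. Then
$$
x_k=X_k+\alpha(y_k-X_k),\qquad (1+\alpha)X_{k+1}=X_k+\alpha y_{k+1}.
$$
Thus $(X_k,y_k)$ follows \eqref{eq:EPC} with $\epsilon=\mu$, except that the
predictor $x_k$ is an explicit Euler step. This explains why the same tool
serves both discretizations.
\end{remark}

\section{Extensions}\label{sec:ext}

In this section $K$ is a bounded linear operator with $K^\intercal=-K$.

\subsection{Gradient and skew-symmetric splitting methods}

Let $N=\mu I+K$. Write $K=B-B^\intercal$ with $B$ bounded, and set
$S=B+B^\intercal$. The explicit scheme of \cite[Section~7.2]{CLW} takes $B$
lower triangular and replaces $Ky_{k+1}$ in \eqref{eq:back} by
$2By_{k+1}-Sy_k=Ky_{k+1}+S(y_{k+1}-y_k)$. Equivalently,
\begin{equation}\label{eq:AGSS}
\frac{x_{k+1}-x_k}\alpha=2y_{k+1}-y_k-x_{k+1},\qquad
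(\mu I+\alpha S)\frac{y_{k+1}-y_k}\alpha=-\nabla F(x_k)-Ny_{k+1}.
\end{equation}
Only the metric of the $y$-update has changed.

\begin{theorem}[Convergence of the explicit scheme]\label{thm:AGSS}
Let $F$ be convex and $L_F$-smooth, and let $\alpha>0$ satisfy
$L_F\alpha^2+\alpha\|S\|\le\mu$. Then \eqref{eq:rate} holds for \eqref{eq:AGSS},
with $t=\alpha$ and with $\frac\alpha2\ip{S(y-x^\star),y-x^\star}$ added to
$\Ea(x,y)$.
\end{theorem}

\begin{proof}
In the proof of Theorem~\ref{thm:AOR}, take $q(w)=\frac12\ip{Mw,w}$ with
$M=\mu I+\alpha S$, and replace $\mu(y_+-y)$ by $M(y_+-y)$. The hypothesis gives
$$
\frac{L_F}2\|\alpha w\|^2\le q(w)\le\mu\|w\|^2-\frac{L_F}2\|\alpha w\|^2 .
$$
By the lower bound and the symmetry of $M$, \eqref{eq:chain},
\eqref{eq:energy}, and the first and third lines of \eqref{eq:signs} hold as
before. By the upper bound, the second line becomes
$$
\mathcal R-\Ea_+=\mu\|y_+\|^2-q(y_+)-\ell_{x_+}(-\alpha y_+)
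\ge\frac{L_F}2\|\alpha y_+\|^2-F(-\alpha y_+)\ge0 .
$$
The conclusion follows in the same way.
\end{proof}

In \cite[Theorem~7.3]{CLW}, $F=f-\frac\mu2\|\cdot\|^2$ for a $\mu$-strongly
convex and $L$-smooth $f$, so $L_F=L-\mu$. The step sizes used there are
$\min\{\sqrt{\delta\mu/L_F},\,(1-\delta)\mu/\|S\|\}$ with $0<\delta<1$, and
$\sqrt{\mu/L_F}$ if $K=0$. All satisfy our condition. The largest is the
positive root of $L_F\alpha^2+\alpha\|S\|=\mu$, attained for $K\ne0$ at
$\delta=L_F\alpha^2/\mu$.

\subsection{Accelerated methods for general monotone inclusions}
\label{sec:APGSS}

Let $x^\star$ solve $0\in\nabla f(x)+\partial g(x)+Kx$. Here $f$ is convex and
$L$-smooth with $L>0$, the function $g$ is proper, closed, and convex, and $f+g$
is $\mu$-strongly convex with $\mu\ge0$. Given $x_0\in\operatorname{dom}g$,
$y_0\in V$, and $\gamma_0>0$, the accelerated proximal-gradient and
skew-symmetric splitting (APGSS) scheme of \cite{CLW} is
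\begin{equation}\label{eq:APGSS}
\left\{
\begin{aligned}
\bar x_{k+1}:=x_{k+1}+\frac{x_{k+1}-x_k}{\alpha_k}
&=y_k-\beta_k\big(\nabla f(x_k)+\xi_{k+1}+Ky_k\big),\\
\gamma_k\frac{y_{k+1}-y_k}{\alpha_k}
&=\mu(x_{k+1}-y_{k+1})-\nabla f(x_{k+1})-\xi_{k+1}-K\bar x_{k+1},\\
(1+\alpha_k)\gamma_{k+1}&=\gamma_k+\alpha_k\mu,
\end{aligned}
\right.
\end{equation}
where $\xi_{k+1}\in\partial g(x_{k+1})$. Set $s_k=\sqrt{\|K\|^2+L\gamma_k}$ and
$$
E_k=(f+g)(x_k)-(f+g)(x^\star)+\ip{Kx^\star,x_k-x^\star}
+\frac{\gamma_k}2\|y_k-x^\star\|^2 .
$$

\begin{theorem}[Convergence of the APGSS scheme]\label{thm:APGSS}
If $\alpha_k,\beta_k>0$ satisfy
\begin{equation}\label{eq:cond}
\frac{\alpha_k}{2\beta_k\gamma_k}+\frac{\alpha_k\beta_ks_k^2}{2\gamma_k}\le1,
\end{equation}
then $(1+\alpha_k)E_{k+1}\le E_k$.
\end{theorem}

\begin{proof}
Add the affine function $\ip{Kx^\star,\cdot-x^\star}-(f+g)(x^\star)$ to $f$ and
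translate $x^\star$ to the origin. The scheme keeps its form, and $h=f+g$
satisfies $h(0)=0$ and $E=h(x)+\frac\gamma2\|y\|^2$. Put
\begin{align*}
p&=\nabla f(x_+)+\xi_+\in\partial h(x_+), & e&=\nabla f(x_+)-\nabla f(x),\\
d&=p+K\bar x_+, & r&=\nabla f(x)+\xi_++Ky .
\end{align*}
Then $\bar x_+=y-\beta r$ and $d=e+(I-\beta K)r$.

For $w\in V$, apply \eqref{eq:two} to $f$ at $x+w$ with $a=x$ and $b=x_+$, and
add the subgradient inequality for $g$ at $x_+$. This gives the first line
below. The second is strong convexity of $h$. The third is convexity of
$\|\cdot\|^2$, applied to
$(\gamma+\alpha\mu)y_+=\gamma(y-\alpha d/\gamma)+\alpha\mu x_+$:
\begin{align*}
h(x_+)&\le h(x)+\ip{p,x_+-x}-\ip{e,w}+\tfrac L2\|w\|^2,\\
\alpha h(x_+)&\le\alpha\ip{p,x_+}-\tfrac{\alpha\mu}2\|x_+\|^2,\\
(1+\alpha)\tfrac{\gamma_+}2\|y_+\|^2
&\le\tfrac\gamma2\|y\|^2-\alpha\ip{d,y}+\tfrac{\alpha^2}{2\gamma}\|d\|^2
+\tfrac{\alpha\mu}2\|x_+\|^2 .
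\end{align*}
The terms containing $p$ sum to $\alpha\ip{p,\bar x_+}=\alpha\ip{d,\bar x_+}$,
because $K$ is skew-symmetric. Thus
\begin{equation}\label{eq:sum}
(1+\alpha)E_+-E\le-\alpha\beta\ip{d,r}+\frac{\alpha^2}{2\gamma}\|d\|^2
-\ip{e,w}+\frac L2\|w\|^2 .
\end{equation}
Since $\ip{(I+\beta K)z,z}=\|z\|^2$ for all $z$, the Lax--Milgram theorem
provides $m$ with $d=(I+\beta K)m$. Then
$$
\ip{d,r}=\ip{m,(I-\beta K)r}=\ip{m,d-e}=\|m\|^2-\ip{m,e},\qquad
\|d\|^2=\|m\|^2+\beta^2\|Km\|^2 .
$$
Choose $w=\alpha\beta m$. The terms containing $e$ cancel, and the right side of
\eqref{eq:sum} is at most
$$
\Big(-\alpha\beta+\frac{\alpha^2}{2\gamma}
\big(1+\beta^2\|K\|^2+\beta^2L\gamma\big)\Big)\|m\|^2 .
$$
This is nonpositive by \eqref{eq:cond}.
\end{proof}

\begin{remark}[Admissible parameters]
For $\sigma_k,\delta_k\in(0,1)$, \cite[Theorem~7.5]{CLW} uses
$$
\beta_k=\frac{\alpha_k}{2(1-\sigma_k)\gamma_k\delta_k},\qquad
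\alpha_k^2=\frac{4\gamma_k^2\delta_k(1-\sigma_k)(1-\delta_k)}
{L\gamma_k+\|K\|^2/\sigma_k}.
$$
The first term in \eqref{eq:cond} is then $(1-\sigma_k)\delta_k\le\delta_k$, and
the second is $(1-\delta_k)s_k^2/(L\gamma_k+\|K\|^2/\sigma_k)\le1-\delta_k$. All
these choices are therefore covered. For $\beta_k=1/s_k$, condition
\eqref{eq:cond} reads $\alpha_k\le\gamma_k/s_k$. The optimized step in
\cite{CLW} is $\gamma_k/(\|K\|+s_k)$, which is smaller by a factor approaching
$2$ as $L\gamma_k/\|K\|^2\to0$.
\end{remark}

It remains to derive the rate for that optimized step.

\begin{corollary}[Mixed rate]\label{cor:mixed}
Let $\gamma_0\ge\mu$, $\beta_k=1/s_k$, and $\alpha_k=\gamma_k/(\|K\|+s_k)$. Set
$\alpha_{\min}=(\sqrt{\|K\|^2+L\mu}-\|K\|)/L$ and $\theta=1+\alpha_0$. Then, for
$k\ge1$,
$$
E_k\le E_0\min\left\{(1+\alpha_{\min})^{-k},\
\max\left\{\frac{16L\theta^2}{(\sqrt{\gamma_0}\,k+4\sqrt L\,\theta)^2},\
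\frac{4\|K\|}{\gamma_0k+4\|K\|}\right\}\right\}.
$$
\end{corollary}

\begin{proof}
Let $A_k=\prod_{i<k}(1+\alpha_i)$, so that $0\le E_k\le E_0/A_k$. Since
$\alpha_k=(s_k-\|K\|)/L$ increases with $\gamma_k$, and
$\mu\le\gamma_{k+1}\le\gamma_k$, we have $\alpha_{\min}\le\alpha_k\le\alpha_0$.
This gives the linear rate.

Next, $A_i\gamma_i$ is nondecreasing and
$\gamma_i=L\alpha_i^2+2\|K\|\alpha_i$. Therefore $1\le b_i^2+c_i$, where
$b_i=\alpha_i\sqrt{LA_i/\gamma_0}$ and $c_i=2\|K\|\alpha_iA_i/\gamma_0$. It
follows that $1\le b_i+c_i$, because either $b_i\ge1$ or $b_i^2\le b_i$. Moreover,
$$
\alpha_iA_i=A_{i+1}-A_i,\qquad
\alpha_i\sqrt{A_i}=(1+\sqrt{1+\alpha_i})\big(\sqrt{A_{i+1}}-\sqrt{A_i}\big),
$$
and $1+\sqrt{1+\alpha_i}\le2\theta$. Summing over $i<k$ gives
$$
k\le2\theta\sqrt{L/\gamma_0}\,\big(\sqrt{A_k}-1\big)
+\frac{2\|K\|}{\gamma_0}(A_k-1).
$$
One of the two terms is at least $k/2$. Solving for $1/A_k$ in each case gives
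the two entries of the maximum.
\end{proof}

The rate in \cite[Theorem~7.5]{CLW} follows by weakening this bound: replace the
maximum by the sum, $L$ by $2L$ in its first entry, and $\|K\|$ by
$\theta\|K\|$ in its second.

\section{Conclusion}

The energy estimate for AOR-VOS is the statement that, at a point chosen by the
scheme, the tangent plane at the new iterate lies below the quadratic upper
bound at the old iterate. This proves the accelerated rate for both orderings of
the updates. Other evaluation points give a prefactor independent of the
condition number, the predictor--corrector estimate, and a larger step size for
APGSS. The upper bound in \eqref{eq:two} depends on a squared norm of the
displacement, and we have not addressed mirror geometries, where this structure
is absent.

\end{document}
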